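\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\rot}{\mathsf{rot}}
\newcommand{\swap}{\mathsf{swap}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\Le}{\mathrm{Le}}
\newcommand{\Less}{\mathrm{Less}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\df}{\mathrel{:\Leftrightarrow}}

\begin{document}
\title{Counting Types: Upper and Lower Bounds for LTL Realizability Modulo $\omega$-Categorical Structures}
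\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study realizability of LTL+P modulo an $\omega$-categorical structure of finite signature, when the number $s$ of streams and the lookback $\ell$ are part of the input. Let $N(k)$ be the number of $k$-variable types of the structure. We prove that over \emph{every} such structure, every deterministic algorithm needs time $N(\Omega(s\ell))$, already on quantifier-free safety specifications. Given the table of types, time $N(O(s\ell))$ suffices for these specifications. When the tables are efficiently computable, we identify the complexity class for which the full problem is complete, and characterize when it reduces to propositional LTL in polynomial time. Over the atomless Boolean algebra it is 2-EXPTIME-complete if the lookback is written in unary, and 3-EXPTIME-complete if it is written in binary.
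\end{abstract}

\section{Introduction}

Asor \cite{Aso26} reduced realizability for $\mathsf{ocLTL}(\M)$, which is LTL with past modulo an effectively presented $\omega$-categorical structure $\M$, to the propositional case. He concluded that the problem is 2-EXPTIME-complete once the number $s$ of streams and the lookback $\ell$ are fixed. These two numbers, however, come with the specification. The complexity with unbounded $s$ and $\ell$ is known for particular domains such as $(\mathbb{Q},<)$ \cite{BP22}. We show that for structures of finite signature it is governed by one function, the number $N(k)$ of $k$-variable types of $\M$.
\begin{enumerate}
\item Given the table of types, realizability is decidable in time $N(O(k))+2^{2^{O(h)}}+|\varphi|^{O(1)}$. Here $k$ counts the data variables, free and bound, and $h$ is the size of the temporal skeleton of the specification $\varphi$ (Theorem~\ref{thm:upper}).
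\item For every $\M$, every deterministic algorithm, and all $s,\ell\ge1$ with $s\ell$ large, some quantifier-free safety specification with $O(s)$ atoms takes time $N(\Omega(s\ell))$ (Theorem~\ref{thm:lower}). This needs no complexity-theoretic hypothesis and no effectiveness assumption on $\M$.
\item If the tables are computable in time $N(k^{O(1)})$, realizability is complete for
\[
\DTIME\Bigl(N\bigl(n^{O(1)}\bigr)+2^{2^{n^{O(1)}}}\Bigr)\quad\text{or}\quad\DTIME\Bigl(N\bigl(2^{n^{O(1)}}\bigr)\Bigr),
\]
according as the lookback is written in unary or in binary (Theorem~\ref{thm:complete}). Under the same assumption, and with unary lookback, a polynomial-time equirealizable translation into propositional LTL exists iff $N(k)\le2^{2^{k^{O(1)}}}$ (Corollary~\ref{cor:translation}).
\end{enumerate}
The upper bound is a product construction of a familiar kind. The main work is the lower bound, which must compute inside a structure about which nothing is known except that it has many types. We use the ordering of types due to Abiteboul and Vianu \cite{AV95}, and turn it into a game whose rules are independent of $k$. The game can then be played along a single stream, with $k$ entering only through the lookback.

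\section{Preliminaries}

Throughout, $\M$ has a domain $M$ with at least two elements and a finite relational signature $\Sigma$ that includes equality. Functions and constants are represented by their graphs. For $a,b\in M^k$ write $a\equiv_k b$ if $a$ and $b$ satisfy the same first-order formulas whose variables, free or bound, are among $v_1,\dots,v_k$. The classes of $\equiv_k$ are the \emph{$k$-variable types}, and $N(k)$ is their number.

Our only further standing assumption is that $N(k)$ is finite for all $k$. If $\M$ is $\omega$-categorical, the set $T_k$ of complete $k$-types is finite by the Ryll-Nardzewski theorem \cite{Hod93}, and $N(k)\le|T_k|$. So all results apply to such $\M$.

\begin{prop}[Growth]\label{prop:growth}
$N(k+k')\ge N(k)N(k')$ and $N(k)\ge2^{k-1}$. In particular $N$ is monotone and $N(k)^d\le N(dk)$.
\end{prop}
\begin{proof}
The $(k+k')$-variable type of a concatenation $ab$ determines the $k$-variable type of $a$ and the $k'$-variable type of $b$. The $k$-tuples over two fixed elements have $2^{k-1}$ equality patterns.
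\end{proof}

From now on $k\ge k_0$, where $k_0$ is the maximum of $3$ and the arities in $\Sigma$. We describe $\equiv_k$ by a graph whose signature does not depend on $k$.

\begin{defn}[Tuple graph]
The \emph{tuple graph} has vertex set $M^k$. For each $R\in\Sigma$, of arity $r$, it has the unary predicate $P_R=\{a\mid\M\models R(a_1,\dots,a_r)\}$. It has three \emph{actions}, with successor sets
\begin{align*}
\rot(a)&=\{(a_k,a_1,\dots,a_{k-1})\},\\
\swap(a)&=\{(a_2,a_1,a_3,\dots,a_k)\},\\
\new(a)&=\{(m,a_2,\dots,a_k)\mid m\in M\}.
\end{align*}
\end{defn}

Let $a\sim_0b$ if $a,b$ satisfy the same predicates $P_R$. Given $\sim_i$, put
\[
S_i(a)=\{(\alpha,C)\mid\alpha\text{ an action},\ C\text{ a $\sim_i$-class},\ \alpha(a)\cap C\neq\emptyset\},
\]
and let $a\sim_{i+1}b$ if $a\sim_0b$ and $S_i(a)=S_i(b)$. By induction, $\sim_i$ has finite index and $\sim_{i+1}$ refines $\sim_i$. For $X\subseteq M^k$ write $\langle\alpha\rangle X=\{a\mid\alpha(a)\cap X\ne\emptyset\}$.

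\begin{prop}[Bisimulation]\label{prop:bisim}
\leavevmode
\begin{enumerate}
\item The subsets of $M^k$ definable with $k$ variables are those generated from the $P_R$ by Boolean operations and the operators $\langle\alpha\rangle$. A formula $\delta$ can be converted to such an expression in time polynomial in $|\delta|$ and $k$.
\item There is $i$ with ${\sim_i}={\sim_{i+1}}$, and for every such $i$ this relation is $\equiv_k$. Hence if $a\equiv_kb$, then $\alpha(a)$ and $\alpha(b)$ meet the same $\equiv_k$-classes.
\end{enumerate}
\end{prop}
\begin{proof}
The operators $\langle\rot\rangle$ and $\langle\swap\rangle$ permute variables, and $\langle\new\rangle$ is $\exists v_1$. So all generated sets are definable. Conversely, every permutation of the coordinates is a product of $k^{O(1)}$ rotations and swaps, and $\exists v_j$ is $\langle\new\rangle$ conjugated by a permutation. The preimage of $X$ under the copying map $a\mapsto(a_2,a_2,a_3,\dots,a_k)$ is $\langle\new\rangle(P_=\cap X)$. Every map $a\mapsto(a_{f(1)},\dots,a_{f(k)})$ is a permutation followed by at most $k$ conjugates of the copying map. Every atomic formula defines the preimage of some $P_R$ under such a map. This proves the first part.

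Each $\sim_i$-class is a generated set, and each generated set is a union of $\sim_i$-classes for some $i$. So $\equiv_k$ is the intersection of the $\sim_i$. As $N(k)$ is finite, two consecutive relations coincide, and from there on the sequence is constant.
\end{proof}

The same refinement orders the types. Fix an order on $\Sigma$ and one on the actions. Order the $\sim_0$-classes lexicographically by the truth values of the $P_R$, and call this order $\prec_0$. Given a linear order $\prec_i$ of the $\sim_i$-classes, order the pairs $(\alpha,C)$ lexicographically. Let $a\prec_{i+1}b$ if either $a\prec_ib$, or $a\sim_ib$, $S_i(a)\ne S_i(b)$, and the least element of $S_i(a)\mathbin{\triangle}S_i(b)$ lies in $S_i(b)$. This is a linear order of the $\sim_{i+1}$-classes which extends $\prec_i$. Let $\prec$ be the union of the $\prec_i$.

\begin{defn}[Table]
The \emph{table} $\Tab_k$ is the quotient of the tuple graph by $\equiv_k$, with the predicates $P_R$, an edge relation $E_\alpha$ for each action, and the order $\prec$. We call $\M$ \emph{efficiently presented} if $\Tab_k$ can be computed from $k$ in time $N(k^{O(1)})$.
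\end{defn}

\begin{rem}\label{rem:orbits}
If $\M$ is countable and $\omega$-categorical, the quotient of the tuple graph by $\mathrm{Aut}(\M)$ is a finite graph on $T_k$, the \emph{orbit graph}. Two orbits are joined by a $\new$-edge iff they have the same restriction to the coordinates $2,\dots,k$. Running the refinement above on this graph yields $\Tab_k$ in time polynomial in $|T_k|$.
\end{rem}

We use three known results.

\begin{thm}[Immerman, Vardi \cite{Imm86,Var82}; see \cite{EF99} for the normal form]\label{thm:iv}
Let $\mathcal{P}$ be a polynomial-time decidable class of ordered finite structures. There is a first-order formula $\psi(X,\bar z)$, positive in $X$, such that an ordered finite structure with at least two elements is in $\mathcal{P}$ iff the least fixed point of $\psi$ contains a tuple of the form $(z,\dots,z)$.
\end{thm}

\begin{thm}[Calude, Jain, Khoussainov, Li, Stephan \cite{CJKLS17}]\label{thm:parity}
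Parity games with $V$ vertices and at most $\log_2V$ priorities can be solved in time polynomial in $V$.
\end{thm}

\begin{thm}[Pnueli, Rosner \cite{PR89,Ros92}]\label{thm:pr}
Realizability of propositional LTL is 2-EXPTIME-complete.
\end{thm}

Algorithms are deterministic multi-tape Turing machines. Reductions are polynomial-time and many-one.

\section{Specifications}

\subsection{Syntax and Semantics}

We use the logic of \cite{Aso26} unchanged. There are input streams $x^1,\dots,x^s$ and output streams $y^1,\dots,y^s$, with values in $M$. The variables $x^i_{-j}$ and $y^i_{-j}$, for \emph{offsets} $0\le j\le\ell$, denote their values $j$ steps ago. A \emph{data formula} is a first-order $\Sigma$-formula with free variables among these. It is evaluated in $\M$ at times $t\ge\ell$, and counts as false at times $t<\ell$. A \emph{specification} is built from data formulas by Boolean connectives and the usual operators $\mathsf{X},\mathsf{U},\mathsf{Y},\mathsf{S}$.

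At each step the environment chooses the inputs, and then the system chooses the outputs. A specification is \emph{realizable} if the system has a strategy all of whose traces satisfy it at time $0$.

\subsection{Parameters}

An instance consists of $s$ in unary, $\ell$, and a specification $\varphi$. We write $|\varphi|$ for its total length. We speak of \emph{unary} or \emph{binary} lookback according to how $\ell$ and the offsets are written. The \emph{skeleton} of $\varphi$ is the propositional formula obtained by replacing each data formula by a letter. The \emph{width} of $\varphi$ is $\max(k_0,\,2s(\ell+1)+q)$, where $q$ is the largest number of distinct bound variables in one data formula.

Let $\mathit{on}$ be the data formula $x^1_0=x^1_0$, which holds exactly from time $\ell$ onwards. Let $\mathit{first}\coloneqq\mathit{on}\wedge\neg\mathsf{Y}\,\mathit{on}$.

\begin{defn}[Invariant specification]
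An \emph{invariant specification} has the form
\[
\mathsf{G}(\mathit{first}\to\delta_0)\wedge\mathsf{G}(\mathit{on}\to\delta_1),
\]
where $\delta_0$ and $\delta_1$ are quantifier-free data formulas.
\end{defn}

\section{Realizability: The Upper Bound}

Instead of writing the types into a formula, we keep them in the arena. Only the skeleton is determinized.

\begin{thm}[Upper bound]\label{thm:upper}
Let $\varphi$ have width at most $k$ and a skeleton of size $h$. Given $\varphi$ and $\Tab_k$, realizability can be decided in time
\[
\Bigl(|\varphi|\cdot N(k)\cdot2^{2^{O(h)}}\Bigr)^{O(1)}\le N(O(k))+2^{2^{O(h)}}+|\varphi|^{O(1)}.
\]
\end{thm}
\begin{proof}
Assign the first $2s(\ell+1)$ coordinates of $M^k$ to the stream variables, and the others to the bound variables. Each data formula now defines a union of $\equiv_k$-classes. By Proposition~\ref{prop:bisim} we can compute it on the table in polynomial time. Translate the skeleton into a deterministic parity automaton with $2^{2^{O(h)}}$ states and $2^{O(h)}$ priorities \cite{LPZ85,Pit07}.

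Consider the parity game whose vertices consist of a tuple in $M^k$, the number $\min(t,\ell)$, a state of the automaton, and one of $O(s)$ phases. The initial tuple is arbitrary. Step $t$ proceeds as follows.
\begin{enumerate}
\item The coordinates of each stream are shifted cyclically, so that every value ages by one step and the oldest moves to offset $0$.
\item The environment overwrites $x^1_0,\dots,x^s_0$ one at a time. Then the system does the same with $y^1_0,\dots,y^s_0$.
\item The automaton reads the truth values of the data formulas, all false if $t<\ell$.
\end{enumerate}
The system wins this game iff $\varphi$ is realizable.

Every change to the tuple is a permutation or a conjugate of $\new$, hence a sequence of $k^{O(1)}$ actions. By Proposition~\ref{prop:bisim}, passing to $\equiv_k$-classes therefore maps the successors of a vertex onto the successors of its image. It also preserves owners and priorities. So a winning strategy of either player in the finite quotient lifts to the original game, and the two games have the same winner.

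The quotient is computable from the table within the stated time, since $k\le N(k)$. Pad it with $2^{2^{O(h)}}$ dummy vertices and apply Theorem~\ref{thm:parity}. The displayed inequality follows from Proposition~\ref{prop:growth}.
\end{proof}

\begin{rem}
A positional winning strategy on the quotient is found in the same time, by deleting edges one at a time. If types of tuples and witnesses for prescribed types are computable, as assumed in \cite{Aso26}, it lifts to a program with $k$ data registers. The upper bound of \cite{Aso26} is the case of constant $k$. Indeed, there $s,\ell$ are fixed and data formulas are handled as sets of complete types, and we may take one relation symbol for each of these types.
\end{rem}

\section{Realizability: The Lower Bound}

We show that an invariant specification can ask any polynomial-time question about $\Tab_k$, for some $k$ linear in $s\ell$. As the table has $N(k)$ elements, this includes the outcome of any computation of length $N(k)$.

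\subsection{Tuple Machines}

\begin{defn}[Tuple machine]
A \emph{tuple machine} is a finite flowchart whose registers hold elements of $M^k$. It is run by two players, Prover and Opponent. Its instructions are:
\begin{enumerate}
\item $z\coloneqq z'$, or apply $\rot$ or $\swap$ to $z$;
\item let a specified player choose a new value for $z$, or only for its first coordinate;
\item branch on $P_R(z)$;
\item accept.
\end{enumerate}
Prover wins the plays that reach acceptance. All other plays are infinite and are won by Opponent.
\end{defn}

The flowchart does not mention $k$. The game is a reachability game, so it is determined.

We program these machines by finite lists of recursive definitions $Q(\bar z)\df\psi$. The bodies are built from atoms $P_R(z)$ and calls $Q'(\bar z')$, using $\neg,\wedge,\vee$ and quantifiers. A quantifier ranges either over $M^k$ or over a successor set $\alpha(z)$.

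A formula, with values for its free variables, is evaluated by the usual game between a verifier and a falsifier. The verifier moves at $\vee$ and $\exists$, the falsifier moves at $\wedge$ and $\forall$, and negation exchanges the roles. A call continues with the body of its definition. An atom ends the play, and the current verifier wins iff it is true. Infinite plays are won by neither player.

Call a formula \emph{won} if its verifier can force a win, and \emph{lost} if its falsifier can. It \emph{decides} a statement if it is won when the statement is true and lost when it is false. Negation exchanges won and lost. A disjunction or existential formula is won iff some instance is won, and lost iff all instances are lost. The dual holds for $\wedge$ and $\forall$. In particular, one won disjunct or one lost conjunct settles a formula, whatever the status of the others.

The evaluation game compiles into a tuple machine. The flowchart records the current subformula and who verifies it, starting with Prover. Variables are registers. A call copies its arguments through scratch registers and jumps; no stack is needed, since calls never return. A player chooses between two subformulas by choosing a scratch tuple, on which the machine tests $P_=$. At an atom the machine accepts if Prover has won, and loops otherwise. Thus Prover has a winning strategy iff the initial formula is won.

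\subsection{Ordering the Types}

The letters $u,v$ denote pairs of tuples. The \emph{rank} $\rho(u)$ of $u=(a,b)$ is the least $i$ with $a\not\sim_ib$, and is $\infty$ if $a\equiv_kb$. Let $Z(u)$ be a Boolean combination of atoms expressing $\rho(u)=0$.

A \emph{challenge} $\gamma\in\mathrm{ch}(u)$ consists of an action $\alpha$, one component of $u$, and an $\alpha$-successor of that component. A \emph{reply} $u'\in\mathrm{re}(\gamma)$ is a pair formed by this successor and an $\alpha$-successor of the other component. Every challenge has a reply, and quantification over challenges and replies is expressible in our syntax. By the definition of $\sim_{i+1}$,
\begin{equation}\label{eq:rank}
\rho(u)\le i+1\iff\rho(u)=0\text{ or some challenge on $u$ has only replies of rank}\le i.
\end{equation}

A machine has no counter in which to keep the stage $i$. We let a pair of rank $i$ stand for this number, and compare ranks by
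\[
\Le(u,v)\df Z(u)\vee\Bigl(\neg Z(v)\wedge\forall\gamma\in\mathrm{ch}(v)\ \exists\gamma'\in\mathrm{ch}(u)\ \forall u'\in\mathrm{re}(\gamma')\ \exists v'\in\mathrm{re}(\gamma).\ \Le(u',v')\Bigr).
\]

\begin{prop}[Stage comparison]\label{prop:le}
If $\rho(u)$ or $\rho(v)$ is finite, then $\Le(u,v)$ decides whether $\rho(u)\le\rho(v)$.
\end{prop}
\begin{proof}
We use induction on the smaller rank. If it is $0$, the tests $Z$ settle the formula correctly.

Suppose $\rho(u)=i+1\le\rho(v)$. Given $\gamma$, the verifier picks $\gamma'$ all of whose replies have rank at most $i$. Given $u'$, she picks $v'\in\mathrm{re}(\gamma)$ of rank at least $i$. For $i=0$ any reply will do, and for $i>0$ one exists by \eqref{eq:rank}, as $\rho(v)>i$. Now $\rho(u')\le i\le\rho(v')$, so $\Le(u',v')$ is won.

Suppose $\rho(v)=i+1<\rho(u)$. The falsifier picks $\gamma$ all of whose replies have rank at most $i$. Given $\gamma'$, he picks $u'\in\mathrm{re}(\gamma')$ of rank greater than $i$, which exists by \eqref{eq:rank}. Every choice of $v'$ gives $\rho(v')\le i<\rho(u')$, so $\Le(u',v')$ is lost.
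\end{proof}

To compare $a$ and $b$ in the order $\prec$, we let the pair $u=(a,b)$ supply its own stage. With the abbreviations
\[
H_\alpha(z,g)\coloneqq\exists z'\in\alpha(z).\ \Le(u,(z',g)),\qquad
D_\alpha(g)\coloneqq\neg\bigl(H_\alpha(a,g)\leftrightarrow H_\alpha(b,g)\bigr),
\]
define
\begin{multline*}
\Less(a,b)\df(a\prec_0b)\vee\Bigl(\neg Z(u)\wedge\bigvee_\alpha\exists g\,\Bigl[H_\alpha(b,g)\wedge\neg H_\alpha(a,g)\\
{}\wedge\bigwedge_{\beta<\alpha}\forall g'\,\neg D_\beta(g')\ \wedge\ \forall g'\bigl(\neg D_\alpha(g')\vee\Le(u,(g,g'))\vee\Less(g,g')\bigr)\Bigr]\Bigr).
\end{multline*}
Here $a\prec_0b$ is a Boolean combination of atoms.

\begin{prop}[Order]\label{prop:less}
If $\rho(a,b)$ is finite, then $\Less(a,b)$ decides whether $a\prec b$.
\end{prop}
\begin{proof}
We use induction on $\rho(u)$. For rank $0$ the second disjunct is lost and the first gives the answer.

Let $\rho(u)=i+1$. By Proposition~\ref{prop:le}, $\Le(u,(g,g'))$ decides whether $g\sim_ig'$, for all $g,g'$. Write $C$ for the $\sim_i$-class of $g$. Then $H_\alpha(z,g)$ decides whether $(\alpha,C)\in S_i(z)$, and $D_\alpha(g)$ decides whether $(\alpha,C)\in S_i(a)\mathbin{\triangle}S_i(b)$.

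Consider $\Le(u,(g,g'))\vee\Less(g,g')$. If $g\sim_ig'$, it is won through its first disjunct. Otherwise $\rho(g,g')\le i$, and by induction it decides whether $g\prec_ig'$. Hence the bracket decides whether $(\alpha,C)$ is the least element of $S_i(a)\mathbin{\triangle}S_i(b)$ and lies in $S_i(b)$. Since $a\sim_ib$, such a pair exists iff $a\prec b$.
\end{proof}

We write $[e]$ for the $\equiv_k$-class of $e$. A \emph{table property} is a polynomial-time decidable class of ordered finite structures, in the signature of the tables extended by one constant.

\begin{prop}\label{prop:machine}
For every table property $\mathcal{P}$ there is a tuple machine with a register $e$ such that, for all $k\ge k_0$ and all initial register contents, Prover has a winning strategy iff $(\Tab_k,[e])\in\mathcal{P}$. The machine depends only on $\mathcal{P}$ and $\Sigma$.
\end{prop}
\begin{proof}
Define
\begin{align*}
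\Fin(u)&\df Z(u)\vee\exists\gamma\in\mathrm{ch}(u)\ \forall u'\in\mathrm{re}(\gamma).\ \Fin(u'),\\
\Le^+(v,u)&\df Z(v)\vee\exists\gamma\in\mathrm{ch}(v)\ \forall v'\in\mathrm{re}(\gamma).\ \Le(v',u),\\
\Last(u)&\df\forall v\,\bigl(\neg\Le^+(v,u)\vee\Le(v,u)\bigr).
\end{align*}
If $\rho(u)$ is finite, $\Fin(u)$ is won, by \eqref{eq:rank} and induction. Otherwise it is not won, because by Proposition~\ref{prop:bisim} the falsifier can always reply with a pair of infinite rank.

For $\rho(u)$ finite, $\Le^+(v,u)$ decides whether $\rho(v)\le\rho(u)+1$. So $\Last(u)$ decides whether no pair has rank $\rho(u)+1$. It follows that $\Fin(u)\wedge\Last(u)$ is won iff $\rho(u)$ is finite and $\sim_{\rho(u)}$ is $\equiv_k$. Such a $u$ exists: take a pair of maximal finite rank.

For such a $u$, the formula $\Le((a,b),u)$ decides whether $a\not\equiv_kb$. So the atomic statements about the table are decided as follows:
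\begin{align*}
[a]=[b]&\quad\text{by}\quad\neg\Le((a,b),u),\\
[a]\prec[b]&\quad\text{by}\quad\Le((a,b),u)\wedge\Less(a,b),\\
E_\alpha([a],[b])&\quad\text{by}\quad\exists a'\in\alpha(a).\ \neg\Le((a',b),u),
\end{align*}
and $P_R([a])$ by $P_R(a)$.

Take $\psi(X,\bar z)$ from Theorem~\ref{thm:iv}, in negation normal form. Define $Q(u,e,\bar z)\df\psi^*$, where $\psi^*$ is obtained from $\psi$ by translating atoms as above, reading the constant as $e$, and replacing each $X(\bar z')$ by $Q(u,e,\bar z')$. We claim that $Q(u,e,\bar a)$ is won iff $[\bar a]$ is in the least fixed point of $\psi$ on $(\Tab_k,[e])$.

If $[\bar a]$ enters at stage $j+1$, the verifier keeps the current subformula true with $X$ read as stage $j$. The play reaches either a true literal of the table, which is won, or a call that is won by induction on $j$. If $[\bar a]$ is outside the fixed point, the falsifier keeps the current subformula false with $X$ read as the fixed point. The play then reaches a lost literal or continues forever. This proves the claim.

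The required machine is compiled from $\exists u\,\bigl(\Fin(u)\wedge\Last(u)\wedge\exists z\,Q(u,e,z,\dots,z)\bigr)$.
\end{proof}

\subsection{From Machines to Specifications}

A \emph{local game} of depth $L$ with $p$ outputs is a pair $(\delta_0,\delta_1)$ of quantifier-free formulas in the variables $x_0$ and $y^i_{-j}$, for $i\le p$ and $j\le L$. The system first chooses the outputs at times $-L,\dots,-1$. At each time $t\ge0$ the environment chooses $x$ and then the system chooses the outputs. The system wins if $\delta_0$ holds at time $0$ and $\delta_1$ holds at all times $t\ge0$.

A tuple $e\in M^k$ \emph{spells} a binary word $w$, with $|w|<k$, if for all $j\le|w|$ we have $e_j=e_{j+1}$ iff $w_j=1$.

Given a tuple machine, $k$ and $w$, we build a local game of depth $k+1$. Time is cut into rounds of $k$ steps, one round for each executed instruction. Each register $z$ is an output stream, on which its $k$ coordinates are written in every round. Its initial value occupies the times $-k,\dots,-1$. We also use Boolean outputs, each encoded as the equality of two further streams. They are $b$, $\tick$, and one control bit for each instruction.

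The formula $\delta_0$ says that $b_{-1}$ is false, that $b_0$ is true, that control is at the initial instruction, and that $(e_{-k},\dots,e_{-1})$ spells $w$. The formula $\delta_1$ is the conjunction of the following rules.
\begin{enumerate}
\item $b_{-(k+1)}\to b_{-k}$.
\item $\tick_0\leftrightarrow\bigl(\neg b_{-1}\vee(b_{-k}\wedge\tick_{-k})\bigr)$.
\item Exactly one control bit is on. If $\neg\tick_0$, control is unchanged. If $\tick_0\wedge b_{-1}$, control passes to the successor of the previous instruction. A branch on $P_R(z)$ is resolved by $R(z_{-k},z_{-(k-1)},\dots)$.
\item Each register satisfies $z_0=z_{-k}$, unless the current instruction assigns to it. In that case the value of $z_0$ is given by the table below. The first position of a round is recognized by $\tick_0$, and the second by $\neg\tick_0\wedge\tick_{-1}$. The entry $*$ means $x_0$ if Prover chooses, and no constraint if Opponent chooses.
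\[
\begin{array}{l|ccc}
&\text{first position}&\text{second position}&\text{later positions}\\\hline
z\coloneqq z'&z'_{-k}&z'_{-k}&z'_{-k}\\
\rot&z_{-1}&z_{-(k+1)}&z_{-(k+1)}\\
\swap&z_{-(k-1)}&z_{-(k+1)}&z_{-k}\\
\text{choose the first coordinate}&*&z_{-k}&z_{-k}\\
\text{choose the tuple}&*&*&*
\end{array}
\]
\item Control is not at an accepting instruction.
\end{enumerate}
The number $p$ of outputs depends only on the machine. The number of atoms is $O(|w|+1)$, independently of $k$.

\begin{prop}\label{prop:local}
The system wins this local game iff Opponent has a winning strategy from some initial register contents in which $e$ spells $w$.
\end{prop}
\begin{proof}
Consider a play satisfying $\delta_0$ and rules 1--4. By rule 1, $b$ is nondecreasing from time $-(k+1)$ on, so it holds exactly at the times $t\ge0$. By rule 2, $\tick$ holds at a time $t\ge0$ iff $k$ divides $t$. By rules 3 and 4, the rounds then form a run of the machine, in which the environment makes Prover's choices and the system makes Opponent's. Moreover the system can always satisfy $\delta_0$ and rules 1--4, with any initial contents in which $e$ spells $w$.

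In each round at most one player affects the registers, and that player has seen all earlier rounds. So if Opponent has a winning strategy from suitable contents, the system chooses these contents and follows it, and rule 5 holds as well. Otherwise Prover has a winning strategy from all such contents, and the environment follows it. Then the system violates $\delta_0$ or one of the five rules.
\end{proof}

It remains to fit a local game into a prescribed number of streams and a prescribed lookback.

\begin{thm}[Simulation]\label{thm:sim}
For every table property $\mathcal{P}$ there is a constant $c$, depending only on $\mathcal{P}$ and $\Sigma$, with the following property. For all $s,\ell\ge1$ with $s\ell\ge c$ there is $k=k(s,\ell)\ge k_0$ with $s\ell/c\le k<s\ell$, and for each word $w$ with $|w|<k$ there is an invariant specification $\Theta(s,\ell,w)$ with $s$ streams and lookback $\ell$, such that
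\[
\Theta(s,\ell,w)\text{ is realizable}\iff(\Tab_k,[e])\notin\mathcal{P}\text{ for some $e$ that spells $w$}.
\]
It has $O(s+|w|)$ atoms. It is computable in time polynomial in $s$, $|w|$ and the length of the numeral $\ell$.
\end{thm}
\begin{proof}
Take the machine of Proposition~\ref{prop:machine}. Let $p$ be the number of outputs of its local games, and let $B=2p+4$. Put
\[
L=\begin{cases}\lfloor s/p\rfloor\,\ell&\text{if }s\ge p,\\ \lfloor\ell/B\rfloor-1&\text{if }s<p,\end{cases}\qquad k=L-1.
\]
In both cases $k\ge s\ell/(pB)-3$, so $c=2pB(k_0+3)$ gives the bounds on $k$. By Propositions~\ref{prop:machine} and~\ref{prop:local}, it suffices to turn the local game $(\delta_0,\delta_1)$ of depth $L$ into an invariant specification that is realizable iff the system wins.

\emph{Case $s\ge p$.} Let $r=\lfloor s/p\rfloor$. Replace each output $y$ by streams $y^{(0)}=y,y^{(1)},\dots,y^{(r-1)}$. Replace $y_{-(j\ell+i)}$ by $y^{(j)}_{-i}$, for $0\le j<r$ and $1\le i\le\ell$. Add to $\delta_1$ the equations $y^{(j)}_0=y^{(j-1)}_{-\ell}$ for $0<j<r$. These force $y^{(j)}$ to carry $y$ with a delay of $j\ell$. Time $\ell$ of the trace is time $0$ of the local game. The $r\ell$ values written on these streams before time $\ell$ are the $L$ initial values of $y$.

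\emph{Case $s<p$.} We use one input $x$ and one output $y$. Cut time into blocks of $B$ steps, one block for each step of the local game, so that the block for time $0$ ends at time $\ell$. The input of a step is read at position $1$ of its block. Its outputs are read at positions $1,3,\dots,2p-1$. Rewrite $\delta_0,\delta_1$ with offsets counted from the end of the current block, obtaining $\delta_0',\delta_1'$. These offsets are less than $B(L+1)\le\ell$. Let
\[
\mathit{end}_j\coloneqq\bigl(y_{-(j+3)}=y_{-(j+2)}=y_{-(j+1)}\ne y_{-j}\bigr),
\]
and, noting that $\ell\ge B+3$, take the invariant specification given by the two formulas
\[
\delta_0'\wedge\mathit{end}_0\wedge\bigwedge_{0<j<B}\neg\mathit{end}_j
\qquad\text{and}\qquad
(\mathit{end}_0\leftrightarrow\mathit{end}_B)\wedge(\mathit{end}_0\to\delta_1').
\]
The new conjuncts force $\mathit{end}_0$ to hold, from time $\ell$ on, exactly at the ends of blocks. The system can satisfy them whatever outputs $d_1,\dots,d_p$ it wishes to produce. It writes the block
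\[
d_1\,d_1'\,\cdots\,d_p\,d_p'\ m\,m\,m\,m',
\]
where $m$ is arbitrary and each primed element differs from its predecessor. An incomplete first block is a suffix of such a block. The only runs of three or more equal values are then those ending just before an $m'$.

In both cases the moves of the local game are made in their original order, and no other input is read. A winning strategy in the local game therefore gives one for the specification. For the converse, feed a fixed element to all unread inputs.
\end{proof}

\subsection{Diagonalization}

Fix a prefix-free code $\langle T,v\rangle$, of linear length and easy to decode, for pairs of a Turing machine and a word. Define a table property $\mathcal{U}$ by the following test on a structure with constant $e$.
\begin{enumerate}
\item Check that $E_{\rot}$ is a permutation, and let $k$ be the length of its longest cycle.
\item Read the bits $P_=(\rot^{-j}(e))$ for $j=0,\dots,k-2$, and check that they begin with a code $w=\langle T,v\rangle$.
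\item Check that $T$ accepts $(w,k)$ in at most as many steps as the structure has elements.
\end{enumerate}
On $\Tab_k$ the first step returns $k$. Indeed all cycle lengths divide $k$, and for $m\ne m'$ the rotations of $(m,m',\dots,m')$ have $k$ distinct equality patterns, as $k\ge3$. If $e$ spells a code, the second step finds it. So, with $\Theta$ and $k=k(s,\ell)$ from now on taken from Theorem~\ref{thm:sim} for $\mathcal{U}$, every code $w=\langle T,v\rangle$ with $|w|<k$ satisfies
\begin{equation}\label{eq:univ}
\Theta(s,\ell,w)\text{ is realizable}\iff T\text{ does not accept $(w,k)$ within $N(k)$ steps}.
\end{equation}

\begin{thm}[Lower bound]\label{thm:lower}
There is a constant $C$, depending only on $\Sigma$, with the following property. Let $A$ be an algorithm deciding realizability of invariant specifications over $\M$, with unary or binary lookback. For all $s,\ell\ge1$ with $s\ell$ large enough in terms of $A$, there is an invariant specification with $s$ streams, lookback $\ell$ and $O_A(s)$ atoms on which $A$ takes at least $N(\lfloor s\ell/C\rfloor)$ steps.
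\end{thm}
\begin{proof}
Let $v$ encode $s$ and $\ell\bmod B$ in binary. By the definition of $k=k(s,\ell)$, the numbers $s$ and $\ell$ can be recovered from $v$ and $k$. Let $T$ be the machine that, on input $(w,k)$, reads $v$ from $w$, recovers $s$ and $\ell$, builds $\Theta(s,\ell,w)$, and runs $A$ on it. It accepts iff $A$ answers ``realizable''.

Take $w=\langle T,v\rangle$. Its length is $O_A(1+\log s)$, which is less than $k$ when $s\ell$ is large. If $T$ halted on $(w,k)$ within $N(k)$ steps, it would accept within $N(k)$ steps iff $\Theta(s,\ell,w)$ is realizable. This contradicts \eqref{eq:univ}. So $T$ runs for more than $N(k)$ steps.

All but $(s\ell)^{O(1)}$ of these are steps of $A$. By Proposition~\ref{prop:growth}, for large $s\ell$ the algorithm therefore takes at least $N(k)/2\ge N(k-2)$ steps on $\Theta(s,\ell,w)$. So $C=2c$ suffices.
\end{proof}

In particular, with one input and one output stream, specifications with a bounded number of atoms already cost $N(\Omega(\ell))$. Together with Theorem~\ref{thm:upper} this gives:

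\begin{cor}\label{cor:tight}
Suppose $\Tab_k$ is computable in time $N(O(k))$. Then the optimal worst-case time for deciding invariant specifications with $s$ streams, lookback $\ell\ge1$ and length at most $(s\ell)^3$ is $N(\Theta(s\ell))$.
\end{cor}

\section{Completeness}

\begin{thm}[Completeness]\label{thm:complete}
Realizability over $\M$ is hard for
\begin{enumerate}
\item $\bigcup_d\DTIME\bigl(N(n^d)\bigr)$, for invariant specifications with unary lookback;
\item $\bigcup_d\DTIME\bigl(N(n^d)+2^{2^{n^d}}\bigr)$, for all specifications with unary lookback;
\item $\bigcup_d\DTIME\bigl(N(2^{n^d})\bigr)$, for invariant or for all specifications with binary lookback.
\end{enumerate}
In cases 1 and 3 hardness holds already for $s=1$. In case 1 it also holds for $\ell=1$. If $\M$ is efficiently presented, each problem is complete for its class.
\end{thm}
\begin{proof}
An instance of length $n$ has width $O(n^2)$ in unary and $2^{O(n)}$ in binary. For membership, compute the table and apply Theorem~\ref{thm:upper}. The term $2^{2^{O(h)}}$ is constant in case 1. In case 3 it is absorbed, because $N(k)\ge2^{k-1}$.

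For hardness in cases 1 and 3, let a language $\Lambda$ be decidable in time $O(N(g(n)))$, where $g(n)$ is $n^d$ or $2^{n^d}$ and $d\ge1$. Let $T$ read $v$ from $w$, ignore $k$, and accept iff $v\notin\Lambda$. By Proposition~\ref{prop:growth}, $T$ halts within $N(g(n)+O(1))$ steps, where $n=|v|$. Take $s=1$, and let $\ell$ be a sufficiently large constant multiple of $g(n)$. In case 1 we may exchange the values of $s$ and $\ell$. Then $w=\langle T,v\rangle$ is shorter than $k$, and $T$ halts within $N(k)$ steps. By \eqref{eq:univ}, $\Theta(s,\ell,w)$ is realizable iff $v\in\Lambda$.

In case 2 define $T$ and $\Theta$ in the same way, with $g(n)=n^d$. Now, for a suitable constant $K$, $T$ halts within $\max\bigl(N(k),K2^{2^{n^d}}\bigr)$ steps. So $v\in\Lambda$ iff $T$ accepts within neither of these two bounds. The first condition is the realizability of $\Theta$. The second is in 2-EXPTIME, so by Theorem~\ref{thm:pr} it is the realizability of a propositional LTL formula $\chi$ computable in polynomial time. Encode each proposition of $\chi$ as the equality of two fresh streams of its owner. The two conjuncts of $\Theta\wedge\mathsf{G}(\mathit{first}\to\chi)$ constrain disjoint streams, so the conjunction is realizable iff both are.
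\end{proof}

\begin{rem}
With binary lookback there is also a completeness statement that needs no assumption on the cost of the tables. Consider the languages $\Lambda$ for which, for some $d$, a polynomial-time algorithm decides $v\in\Lambda$ from $v$ and $\Tab_k$, where $k=2^{|v|^d}$, for all long enough $v$. Realizability is such a language, by Theorem~\ref{thm:upper}. Conversely, every such language reduces to it. Apply Theorem~\ref{thm:sim} to the property which reads a prefix-free code of $v$ from the constant and holds iff the algorithm rejects. With $p$ as in the proof of that theorem, the choice $s=p$ and $\ell=k+1$ gives $k(s,\ell)=k$.
\end{rem}

We can now say when the blowup in the reduction of \cite{Aso26} can be avoided altogether.

\begin{cor}[Polynomial equirealizability]\label{cor:translation}
Let $\M$ be efficiently presented. With unary lookback, the following are equivalent:
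\begin{enumerate}
\item Specifications can be translated in polynomial time into equirealizable propositional LTL formulas.
\item Realizability over $\M$ is 2-EXPTIME-complete.
\item $N(k)\le2^{2^{k^{O(1)}}}$.
\end{enumerate}
With binary lookback the same holds, with $N(k)\le2^{2^{(\log k)^{O(1)}}}$ as the third condition.
\end{cor}
\begin{proof}
The problem is always 2-EXPTIME-hard, by Theorem~\ref{thm:complete}. So by Theorem~\ref{thm:pr}, each of the first two conditions is equivalent to membership in 2-EXPTIME. The third condition implies membership by Theorem~\ref{thm:complete}. Conversely, apply Theorem~\ref{thm:lower} to a 2-EXPTIME algorithm, with $s=1$ and $\ell=Ck$. The algorithm takes at least $N(k)$ steps on an instance of length $O(k)$ in unary, or $O(\log k)$ in binary.
\end{proof}

\section{Applications}

We evaluate the bounds on some standard structures. The last of them underlies the application to Lindenbaum-Tarski algebras in \cite{Aso26}.

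\begin{cor}\label{cor:examples}
For the following countably infinite structures, the optimal time of Corollary~\ref{cor:tight}, and the class for which realizability of all specifications is complete, are as shown.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
structure&optimal time&unary&binary\\\hline
$(\mathbb{N},=)$ and $(\mathbb{Q},<)$&$2^{\Theta(s\ell\log(s\ell))}$&2-EXPTIME&2-EXPTIME\\
random $r$-hypergraph, $r\ge2$&$2^{\Theta((s\ell)^r)}$&2-EXPTIME&2-EXPTIME\\
vector space over $\mathbb{F}_2$&$2^{\Theta((s\ell)^2)}$&2-EXPTIME&2-EXPTIME\\
atomless Boolean algebra&$2^{2^{\Theta(s\ell)}}$&2-EXPTIME&3-EXPTIME
\end{tabular}
\end{center}
\end{cor}
\begin{proof}
Row by row, an orbit of $k$-tuples is given by a partition or a total preorder of the coordinates; a partition with a hypergraph on its blocks; the subspace of $\mathbb{F}_2^k$ of linear relations; and the nonempty set of nonzero minterms. Their numbers are $2^{\Theta(k\log k)}$, $2^{\Theta(k^r)}$, $2^{\Theta(k^2)}$ and $2^{2^k}-1$. From these descriptions the orbit graph is computable in time $|T_k|^{O(1)}$. By Remark~\ref{rem:orbits}, so is the table.

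Next, $N(k)\le|T_k|\le N(k+2)$. In the first two rows, atomic formulas separate the orbits. In the third, a linear relation is checked by passing a running sum between two spare variables. In the fourth, a minterm is nonzero iff some $z\ne0$ lies below each of its positive variables and is disjoint from each of its negated ones. This needs the variable $z$ and one more variable to hold $0$.

So the table is computable in time $N(O(k))$, and Corollary~\ref{cor:tight} and Theorem~\ref{thm:complete} apply.
\end{proof}

The completeness results are unchanged if nested terms are allowed, since unnesting adds at most $|\varphi|$ bound variables. For comparison, over the atomless Boolean algebra the propositional formula of \cite{Aso26} has size doubly exponential in $s\ell$. Solving it as a black box gives a fourfold exponential bound.

More generally, let $\M$ be homogeneous in a finite relational signature, and suppose that it is decidable in exponential time whether a finite structure embeds in $\M$. Orbits are then quantifier-free types, and the orbit graph is computable in time $2^{k^{O(1)}}\le N(k^{O(1)})$. By Corollary~\ref{cor:translation}, realizability over $\M$ is 2-EXPTIME-complete even with binary lookback.

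\section{Related Work}

The closest results, and the sources of the tools used above, are the following.
\begin{enumerate}
\item $\mathsf{ocLTL}$: the logic, its abstraction by types, and the complexity for fixed $s$ and $\ell$ are due to Asor \cite{Aso26}. He observes that his encoding must enumerate the types in the worst case. Theorem~\ref{thm:lower} shows that a cost of this kind, measured in $k$-variable types, is paid by every algorithm.

\item Constraint LTL and registers: Demri and D'Souza \cite{DD07} abstract windows of values by finite frames. Bhaskar and Praveen \cite{BP22} prove that realizability is 2-EXPTIME-complete over ordered domains with the completion property, such as $(\mathbb{Q},<)$, and undecidable over $(\mathbb{Z},<)$. Our upper bound follows their product of frames with a parity automaton, and the passage to a finite quotient also appears in the parity games with atoms of Klin and {\L}e{\l}yk \cite{KL19}. Games on register automata over linear orders are studied in \cite{EFK21}, and constraint tree automata over a class of concrete domains in \cite{DG26}. We know of no earlier lower bound for realizability that grows with the number of types of an arbitrary domain.

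\item LTL modulo theories: Rodr\'iguez and S\'anchez \cite{RS23} decide realizability without comparisons across time. Winkler \cite{Win25} gives decidable fragments with lookback over finite traces. Both cover arithmetic theories that are outside our setting.

\item Finite model theory: the fixed-point definable order on $k$-variable types is due to Abiteboul and Vianu \cite{AV95}, and was recast by Dawar, Lindell and Weinstein \cite{DLW95}. The number of types is the size measure of relational complexity \cite{AVV97}. Our tables are a variant of the invariants in \cite{Ott97}. Applying Theorem~\ref{thm:iv} to an ordered bisimulation quotient is the method of Otto \cite{Ott99}, and Proposition~\ref{prop:le} is a game form of Moschovakis's stage comparison theorem \cite{Mos74}. In the finite setting one fixes the query and varies the structure. Here the structure is fixed and $k$ varies, which is why we need one machine for all $k$ and its serial implementation on streams.
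\end{enumerate}

\section{Conclusion}

Over an $\omega$-categorical structure of finite signature, a safety specification with $s$ streams and lookback $\ell$ can simulate $N(\Omega(s\ell))$ steps of any computation. For efficiently presented structures this determines the complexity class of realizability, and with it the structures that admit a polynomial reduction to propositional LTL.

Two questions remain. The constants inside $N$ in our two bounds differ, and the difference matters when $N$ grows quickly. Also, ordering the types uses both players, so our argument gives no corresponding lower bound for satisfiability.

\begin{thebibliography}{99}
\bibitem{AVV97} S.~Abiteboul, M.~Y. Vardi and V.~Vianu. Fixpoint logics, relational machines, and computational complexity. \emph{J. ACM} 44(1), 1997.
\bibitem{AV95} S.~Abiteboul and V.~Vianu. Computing with first-order logic. \emph{J. Comput. Syst. Sci.} 50(2), 1995.
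\bibitem{Aso26} O.~Asor. ocLTL: LTL realizability and synthesis modulo $\omega$-categorical structures. arXiv preprint, May 2026.
\bibitem{BP22} A.~Bhaskar and M.~Praveen. Realizability problem for constraint LTL. In \emph{TIME}, LIPIcs 247, 2022. arXiv:2207.06708.
\bibitem{CJKLS17} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li and F.~Stephan. Deciding parity games in quasipolynomial time. In \emph{STOC}, 2017.
\bibitem{DLW95} A.~Dawar, S.~Lindell and S.~Weinstein. Infinitary logic and inductive definability over finite structures. \emph{Inf. Comput.} 119(2), 1995.
\bibitem{DD07} S.~Demri and D.~D'Souza. An automata-theoretic approach to constraint LTL. \emph{Inf. Comput.} 205(3), 2007.
\bibitem{DG26} S.~Demri and T.~Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.
\bibitem{EF99} H.-D. Ebbinghaus and J.~Flum. \emph{Finite Model Theory}. Springer, second edition, 1999.
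\bibitem{EFK21} L.~Exibard, E.~Filiot and A.~Khalimov. Church synthesis on register automata over linearly ordered data domains. In \emph{STACS}, 2021. arXiv:2004.12141.
\bibitem{Hod93} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
\bibitem{Imm86} N.~Immerman. Relational queries computable in polynomial time. \emph{Inf. Control} 68, 1986.
\bibitem{KL19} B.~Klin and M.~{\L}e{\l}yk. Scalar and vectorial $\mu$-calculus with atoms. \emph{Log. Methods Comput. Sci.} 15(4), 2019. arXiv:1803.06752.
\bibitem{LPZ85} O.~Lichtenstein, A.~Pnueli and L.~Zuck. The glory of the past. In \emph{Logics of Programs}, LNCS 193, 1985.
\bibitem{Mos74} Y.~N. Moschovakis. \emph{Elementary Induction on Abstract Structures}. North-Holland, 1974.
\bibitem{Ott97} M.~Otto. \emph{Bounded Variable Logics and Counting}. Lecture Notes in Logic 9, Springer, 1997.
\bibitem{Ott99} M.~Otto. Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. \emph{Theor. Comput. Sci.} 224, 1999.
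\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.} 3(3), 2007.
\bibitem{PR89} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.
\bibitem{RS23} A.~Rodr\'iguez and C.~S\'anchez. Boolean abstractions for realizability modulo theories. In \emph{CAV}, 2023. arXiv:2310.17292.
\bibitem{Ros92} R.~Rosner. \emph{Modular Synthesis of Reactive Systems}. PhD thesis, Weizmann Institute of Science, 1992.
\bibitem{Var82} M.~Y. Vardi. The complexity of relational query languages. In \emph{STOC}, 1982.
\bibitem{Win25} S.~Winkler. First-order LTLf synthesis with lookback (extended version). arXiv:2508.18149, 2025.
\end{thebibliography}

\end{document}
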